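# KRONECKER-FACTORED LATTICES, ONE LINE AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kronecker-Factored Lattice (KFL) models replace an exponentially large look-up table by a sum of products of one-dimensional functions. Morioka, Louidor and Bakst proved two principal results about them: each added summand strictly enlarges the model class until it contains every multilinear lattice function, and monotonicity of a single product is equivalent to sign and order conditions on its factors. We reprove both at full strength by working along axis-parallel lines. Filling in a table line by line shows, in one step, that tensor ranks are bounded and that none is skipped. Comparing two parallel lines gives the monotonicity criterion without the original lemma, difference identity or case distinction. The same comparison covers convexity and mixed shape constraints.

## 1 INTRODUCTION

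Anyone who uses a compressed, shape-constrained model needs to know what the compression can express and what the constraints on its parameters rule out. Lattice regression (Garcia et al., 2012) interpolates a table of values on a grid, and Gupta et al. (2016) made it monotonic through linear inequalities on the table. Morioka et al. (2021) compressed the table into a sum of Kronecker products. Their Proposition 5, the *capacity theorem* announced in their abstract, describes how expressiveness grows with the number of summands. Their Proposition 2, the *monotonicity criterion*, justifies the constraints they place on each summand.

Prior proofs of the capacity theorem have two stages. The first shows that every tensor has bounded rank, and the second shows that no rank is skipped. Morioka et al. (2021) quote the first stage. For the second, they take a shortest decomposition of a tensor of maximal rank and exchange part of it for a shorter sum. A folklore variant observes directly that subsums of a shortest decomposition are shortest. Another shows by induction that if the classes stop growing once, they stop forever; Bernardi et al. (2015, Theorem 2.2) argue this way for typical ranks.

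The original proof of the monotonicity criterion also has two stages: a lemma that the factors cannot change sign, followed by a proof by contradiction that their weights are ordered. A related result of van Dobben de Bruyn (2020, Proposition 5.6) determines which rank-one tensors lie in the projective or injective product of two convex cones.

This paper merges the two stages in each case, using two existing ideas. Splitting a tensor into parallel lines is the standard way to bound its rank. Reading a product function from the lines through a point where it is nonzero underlies the recovery method of Bachmayr et al. (2014); see also Novak & Rudolf (2014). No result from any of these works is assumed below.

Our contributions are: (1) a proof of the capacity theorem in which one inequality gives both the rank bound and the strict inclusions, (2) a proof of the monotonicity criterion that reads both conditions from a pair of parallel lines, and (3) the other shape criteria of Morioka et al. (2021), extended to allow different shapes in different directions. Our propositions are numbered to match theirs.

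## 2 NOTATION AND OVERVIEW OF LATTICE MODELS

Write $[n]=\{1,\dots,n\}$, let $\mathbf{x}[d]$ be entry $d$ of $\mathbf{x}$, and let $\mathbf{e}_k$ be the $k$th standard basis vector. Inequalities and absolute values of arrays are entrywise.

For $\mathbf{w}\in\mathbb{R}^V$, the function $f_{\rm pwl}(\cdot;\mathbf{w})$ on $[0,V-1]$ equals $\mathbf{w}[k+1]$ at each integer $k$ and interpolates linearly in between. It depends linearly on $\mathbf{w}$. It is nonnegative, positive or increasing exactly when the sequence $\mathbf{w}$ is, and convex exactly when the successive differences of $\mathbf{w}$ are increasing. Throughout, "increasing" and "decreasing" are meant in the weak sense.

Fix a size $\mathcal{V}\in\mathbb{N}^D$ with positive entries. Table 1 lists the objects attached to it.

| Symbol | Description |
|---|---|
| $\mathcal{M}_\mathcal{V}$ | The grid $\prod_d\{0,\dots,\mathcal{V}[d]-1\}$ |
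| $\mathcal{D}_\mathcal{V}$ | The box $\prod_d[0,\mathcal{V}[d]-1]$ |
| $\boldsymbol\theta$ | A tensor: a real array indexed by $\mathcal{M}_\mathcal{V}$ |
| $\otimes_d\mathbf{w}_d$ | A *simple* tensor, with entry $\prod_d\mathbf{w}_d[\mathbf{v}[d]+1]$ at $\mathbf{v}$, where $\mathbf{w}_d\in\mathbb{R}^{\mathcal{V}[d]}$ |
| $r(\boldsymbol\theta)$ | The least number of simple tensors with sum $\boldsymbol\theta$, with $r(\mathbf{0})=0$ |

Table 1: Notation

The multilinear lattice function with table $\boldsymbol\theta$ is

$$f_{\rm mll}(\mathbf{x};\boldsymbol\theta)=\sum_{\mathbf{v}\in\mathcal{M}_\mathcal{V}}\theta_\mathbf{v}\prod_{d\in[D]}f_{\rm pwl}(\mathbf{x}[d];\mathbf{e}_{\mathbf{v}[d]+1}),\qquad \mathbf{x}\in\mathcal{D}_\mathcal{V}.\tag{1}$$

These functions form the class $\mathcal{L}(\mathcal{V})$. Those with a simple table form $\mathrm{KFL}(\mathcal{V})$, and sums of $m$ members of $\mathrm{KFL}(\mathcal{V})$ form $\mathrm{KFL}(\mathcal{V},m)$. A *line in direction $i$*, in the grid or in the box, is obtained by fixing every coordinate except the $i$th.

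## 3 KRONECKER-FACTORED LATTICES ALONG LINES

We begin with the translation between tables and functions, which Morioka et al. (2021) also use.

**Proposition 1.** *(a) $f_{\rm mll}(\mathbf{x};\otimes_d\mathbf{w}_d)=\prod_d f_{\rm pwl}(\mathbf{x}[d];\mathbf{w}_d)$. (b) For $m\ge1$, $f_{\rm mll}(\cdot;\boldsymbol\theta)\in\mathrm{KFL}(\mathcal{V},m)$ iff $r(\boldsymbol\theta)\le m$.*

*Proof of Proposition 1.* For (a), expand each $\mathbf{w}_d$ on the right in the standard basis and multiply out to obtain (1). For (b), the map $\boldsymbol\theta\mapsto f_{\rm mll}(\cdot;\boldsymbol\theta)$ is linear, and it is injective because $f_{\rm mll}(\mathbf{v};\boldsymbol\theta)=\theta_\mathbf{v}$. So membership in $\mathrm{KFL}(\mathcal{V},m)$ means that $\boldsymbol\theta$ is a sum of $m$ simple tensors, some of which may be zero. $\square$

### 3.1 THE MONOTONICITY CRITERION

A function is *increasing in direction $i$* if it is increasing on every line in that direction. The terms decreasing, convex, concave, constant and affine are applied to directions in the same way.

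**Proposition 2.** *Let $I\subseteq[D]$, and let $f\in\mathrm{KFL}(\mathcal{V})$ be constant in no direction of $I$. Then $f$ is increasing in every direction of $I$ iff it has a representation*

$$f(\mathbf{x})=\sigma\prod_d f_{\rm pwl}(\mathbf{x}[d];\mathbf{w}_d),\qquad\sigma\in\{+1,-1\},\tag{2}$$

*in which, for every $i\in I$,*

1. *$\mathbf{w}_d\ge\mathbf{0}$ for all $d\ne i$, and*
2. *the sequence $\sigma\mathbf{w}_i$ is increasing.*

The proof is in Appendix A.

Condition 1 covers all $d$ when $|I|\ge2$, and all $d\notin I$ when $|I|=1$. It therefore combines the first two conditions of the original statement, and condition 2 is the third.

Morioka et al. (2021, Section 3.1) exclude constant directions by convention, and we have made that a hypothesis. Necessity requires it: on $[0,1]^2$, the function $\mathbf{x}[2]-\tfrac12$ is weakly increasing in direction 1, yet its second factor changes sign. Sufficiency holds without it.

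### 3.2 OTHER SHAPE CONSTRAINTS

The representation used to prove Proposition 2 is chosen without reference to the constraints. Each direction can therefore carry its own shape.

**Proposition 3.** *Assign to each $i\in I\subseteq[D]$ one of the shapes increasing, decreasing, convex or concave. Suppose that $f\in\mathrm{KFL}(\mathcal{V})$ is not constant in any direction assigned one of the first two, and not affine in any direction assigned one of the last two. Then $f$ has all the assigned shapes iff it has a representation (2) in which, for every $i\in I$, condition 1 holds and $f_{\rm pwl}(\cdot;\sigma\mathbf{w}_i)$ has the shape assigned to $i$.*

Assigning "convex" to every $i\in I$ gives the original convexity criterion.

**Proposition 4.** *A function in $\mathrm{KFL}(\mathcal{V})$ is nonnegative (resp. positive) iff it has a representation (2) with $\sigma=1$ and all $\mathbf{w}_d$ nonnegative (resp. positive).*

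Both proofs are in Appendix A.

### 3.3 CAPACITY OF ENSEMBLES

Choose a direction in which the grid is longest. The grid is the disjoint union of its $N=|\mathcal{M}_\mathcal{V}|/\max_d\mathcal{V}[d]$ lines in that direction, which we list in any order. For $0\le k\le N$, the *truncation* $\boldsymbol\theta^{(k)}$ agrees with $\boldsymbol\theta$ on the first $k$ lines and is zero elsewhere.

**Proposition 5.** *The largest rank $M$ of a tensor of size $\mathcal{V}$ exists and is at most $N$, and*

$$\mathrm{KFL}(\mathcal{V},1)\subsetneq\mathrm{KFL}(\mathcal{V},2)\subsetneq\dots\subsetneq\mathrm{KFL}(\mathcal{V},M)=\mathcal{L}(\mathcal{V}).\tag{3}$$

The proof, in Appendix A, shows that the truncations of any tensor $\boldsymbol\theta$ take every rank from $0$ to $r(\boldsymbol\theta)$.

## 4 DISCUSSION

For the capacity theorem, the saving is the second stage of the earlier proofs. Each of them needs a spanning argument to know that ranks are finite, and then adds an argument about shortest decompositions or about stabilization. Recording the partial sums of the spanning argument makes that addition unnecessary. It also locates the separating functions: they come from zeroing entries of a table of maximal rank, with no decomposition of that table required. The folklore proofs are already short, so the gain over them is one step rather than many lines. The inequality we use is standard, and this use of it may well be familiar to specialists.

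The saving is larger for the shape criteria. The original proof first shows that each factor has constant sign, through an identity for finite differences, and only then normalizes the signs. We normalize first, at a single point, which requires no information about the factors. Each condition is then the hypothesis read on one line. This removes (1) the two sign lemmas and their difference identities, (2) the separate contradiction arguments for the order conditions, (3) the distinction between one and several constrained directions, and (4) the need for a second proof for convexity.

## 5 CONCLUSION

We derived the capacity theorem and the shape criteria for KFL models directly from the definitions. The first rests on the fact that a table supported on one line is simple. The monotonicity and convexity criteria rest on the fact that a product restricts to multiples of one function on parallel lines. As in the original paper, the capacity theorem concerns unconstrained summands. Truncation need not preserve monotonicity, so ensembles of monotonic summands would call for a different argument.

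## SUPPLEMENTAL MATERIAL

## A PROOFS

*Proof of Proposition 2 (monotonicity criterion).* By Proposition 1(a), $f$ has a representation (2), which settles the case $I=\emptyset$. Write $\ell_d=f_{\rm pwl}(\cdot;\mathbf{w}_d)$. On the line through $\mathbf{x}$ in direction $i$, the function $f$ is $\sigma\ell_i$ times the *multiplier* $\prod_{d\ne i}\ell_d(\mathbf{x}[d])$. Conditions 1 and 2 make the multiplier nonnegative and $\sigma\ell_i$ increasing, so they are sufficient.

For necessity, $f$ is not constant, so we can pick $\mathbf{a}$ with $f(\mathbf{a})\ne0$. Move signs from the factors into $\sigma$ so that $\ell_d(\mathbf{a}[d])>0$ for all $d$. Let $i\in I$.

On the line through $\mathbf{a}$ in direction $i$ the multiplier is positive. Hence $\sigma\ell_i$ is increasing, which is condition 2. It is not constant, because $f$ is not constant in direction $i$.

Now shift this line by changing one coordinate $d\ne i$ to any $t\in[0,\mathcal{V}[d]-1]$. The multiplier then has the sign of $\ell_d(t)$. A negative multiple of a nonconstant increasing function is not increasing, so $\ell_d(t)\ge0$, which is condition 1. $\square$

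*Proof of Proposition 3 (mixed shapes).* The preceding proof treats each $i\in I$ separately and uses only two facts about the shape. It is preserved by nonnegative multiples, and a negative multiple of a nonconstant function with that shape does not have it. Both facts hold for "decreasing". They also hold for "convex" and "concave" with "nonaffine" in place of "nonconstant", since a function that is both convex and concave is affine. In those cases $\sigma\ell_i$ is nonaffine because $f$ is not affine in direction $i$. The same proof therefore applies. $\square$

*Proof of Proposition 4 (sign constraints).* A product of nonnegative (resp. positive) factors is nonnegative (resp. positive). Conversely, let $f\ge0$ have table $\boldsymbol\theta=\otimes_d\mathbf{w}_d$. The entries of $\boldsymbol\theta$ are values of $f$, so $\boldsymbol\theta=|\boldsymbol\theta|=\otimes_d|\mathbf{w}_d|$, and Proposition 1(a) gives the representation. If $f>0$, then $\boldsymbol\theta$ has no zero entry, so neither does any $|\mathbf{w}_d|$. $\square$

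*Proof of Proposition 5 (capacity theorem).* A tensor supported on one line is simple: take its entries along the line as one factor, and standard basis vectors as the others. Consecutive truncations of any $\boldsymbol\theta$ differ by such a tensor, so

$$r(\boldsymbol\theta^{(k)})\le r(\boldsymbol\theta^{(k-1)})+1,\qquad k\in[N].$$

These ranks go from $r(\boldsymbol\theta^{(0)})=0$ to $r(\boldsymbol\theta^{(N)})=r(\boldsymbol\theta)$ in $N$ steps, rising by at most one at each step. Hence $r(\boldsymbol\theta)\le N$, and every integer between $0$ and $r(\boldsymbol\theta)$ occurs along the way. So $M$ exists, $M\le N$, and the ranks of tensors of size $\mathcal{V}$ are exactly $0,1,\dots,M$. By Proposition 1(b), this gives (3). $\square$
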